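# A GOLDEN RATIO THRESHOLD FOR ASYMPTOTIC EQUIVALENCE TO WHITE NOISE IN TWO CONVOLUTION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deconvolution on the $d$-dimensional torus, with no regularity imposed on the mixing distribution. The kernel is strictly positive, Hölder continuous and ordinary smooth of order $\beta$. For $\beta<(1+\sqrt5)d/4$ the model is never asymptotically equivalent to its Gaussian white noise counterpart. Above this value, equivalence is proved in two cases. In the first, the kernel is Hölder of every order below $\beta-d/2$. In the second, it is a radial kernel $(1-|x|^2/\rho^2)_+^\kappa$, $\kappa=1,2,\dots$, mixed with a uniform background, and the supports do not wrap around the torus. For the Epanechnikov kernel in this setting, equivalence holds exactly when $d\le4$.

**Keywords:** convolution model, mixture, Le Cam distance, asymptotic equivalence, white noise.

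**Mathematics Subject Classification:** 62B15, 62G07, 62G20.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent copies of $X=Y+Z$, where $Y$ and $Z$ are independent and take values in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The density $k$ of $Z$ is known. The law $\theta$ of $Y$ ranges over the set $\Theta$ of all probability measures on a compact set $\mathcal Y\subset\mathbb T^d$ with non-empty interior. The densities $f_\theta=k*\theta$ of $X$ thus form the closed convex hull of $\mathcal K=\{k(\cdot-y):y\in\mathcal Y\}$.

Call this experiment $\mathcal E_n$, and let $\mathcal G_n$ be the white noise experiment with observation

$$2\sqrt{nf_\theta(x)}\,dx+dW(x),\qquad x\in\mathbb T^d,\quad\theta\in\Theta .$$

The deficiency of an experiment $(P_\theta)$ with respect to $(P'_\theta)$ is $\inf_K\sup_\theta\|KP_\theta-P'_\theta\|_{TV}$, where $K$ runs over Markov kernels and the total variation distance takes values in $[0,1]$. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

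Van de Geer [5] showed that covering numbers of $\mathcal K$ of order $\delta^{-w}$ lead, under an envelope condition, to the Hellinger rate $n^{-(2+w)/(4+4w)}$ for the maximum likelihood estimator. Majerski [10] observed that for two kernels with jumps one must take $w=2$ instead of $w=1$, and corrected the rates. We ask how the roughness of $k$ affects the experiment as a whole: when does $\Delta(\mathcal E_n,\mathcal G_n)\to0$? In that case every decision problem about $\theta$ with bounded loss has asymptotically the same attainable risks in both experiments.

For densities on an interval that are bounded away from zero, Nussbaum [13] proved equivalence over Hölder balls of smoothness above $1/2$. Brown and Zhang [2] showed that it fails at $1/2$. Besov conditions are given in [1], and exact rates in [14]. In dimension $d$ the corresponding smoothness is $d/2$; see Reiß [15] for regression. For a kernel whose Fourier coefficients decay like $|\xi|^{-\beta}$, our class has Sobolev smoothness just below $\beta-d/2$. These results therefore suggest the boundary $\beta=d$. We show that, for two classes of kernels, the boundary is

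$$\beta_*=\frac{\varphi\,d}{2},\qquad\varphi=\frac{1+\sqrt5}{2}.$$

**Assumption (K).** The density $k$ is strictly positive and Hölder continuous with some exponent $\alpha\in(0,1]$. For some $\beta>d/2$, all $\xi\in\mathbb Z^d$ and all finite signed measures $\sigma$ on $\mathcal Y$,

$$|\hat k(\xi)|\le C(1+|\xi|)^{-\beta},\qquad\|k*\sigma\|_2\ge c\|\sigma\|_{H^{-\beta}}.\tag{1}$$

For $\mathcal Y=\mathbb T^d$, condition (1) is the ordinary smoothness condition $|\hat k(\xi)|\asymp(1+|\xi|)^{-\beta}$ familiar from Fan [4]. For smaller $\mathcal Y$ it allows $\hat k$ to have zeros.

**Theorem 1.** *Assume (K), and let $k$ belong to the Hölder class $C^s$ for every $s<\beta-d/2$. If $\beta>\beta_*$, then $\Delta(\mathcal E_n,\mathcal G_n)=O(n^{-c})$ for some $c>0$.*

**Theorem 2.** *Assume (K). If $\beta<\beta_*$, then $\liminf_n\Delta(\mathcal E_n,\mathcal G_n)\ge1/2$.*

**Theorem 3.** *Let $\kappa\ge1$ be an integer, and let $k_0$ be the density proportional to $(1-|x|^2/\rho^2)_+^\kappa$. Suppose that the closed $\rho$-neighbourhood of $\mathcal Y$ lies in $(0,1)^d$. Let $k=\varepsilon+(1-\varepsilon)k_0$, where $0<\varepsilon<1$ and $k_0$ is periodized. Then*

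$$\Delta(\mathcal E_n,\mathcal G_n)\to0\quad\Longleftrightarrow\quad d<\varphi\,(2\kappa+1).$$

Theorem 3 describes ordinary Euclidean deconvolution with a fraction $\varepsilon$ of uniform outliers. The last dimension in which equivalence holds is $4$ for the Epanechnikov kernel, $8$ for the biweight kernel and $11$ for the triweight kernel.

The smoothness required in Theorem 1 is typical for kernels of order $\beta$. It holds for $1+c\sum_{\xi\ne0}\pm|\xi|^{-\beta}e^{2\pi i\xi\cdot x}$ for almost all choices of signs that are even in $\xi$ [6], and this function is a positive density when $c$ is small. For such kernels on the circle, the critical Hölder exponent is $(\sqrt5-1)/4\approx0.309$, and the critical covering exponent is $w=1+\sqrt5$. Theorems 1 and 2 leave the case $\beta=\beta_*$ open.

Positivity and (1) alone would not suffice in Theorem 1. The kernel $k(x)=\frac12+x$ on $[0,1)$, which is the monotonic kernel of [10] with a background, satisfies (1) with $\beta=1>\beta_*$. Because of its jump, the log-likelihood ratio for a shift by $1/n$ converges to $N\log3-1$ with $N$ Poisson of mean $1/2$, so equivalence fails.

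The value $\beta_*$ comes from a count of dimensions. Put

$$a=2\beta-d,\qquad\text{so that}\qquad\beta>\beta_*\iff a^2+ad>d^2.\tag{2}$$

The data resolve about $A=n^{d/(2d+a)}$ cells. If $\theta$ has an atom of mass about $1/A$ in each cell, the unresolved positions of the atoms leave a detectable trace in about $A^{1+d/a}$ frequencies. This number exceeds $n$ exactly when $\beta<\beta_*$. The proofs of equivalence use the positivity of $\theta$ to show that no other configuration is worse.

The rest of this section contains notation and two general lemmas. Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4, respectively.

Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the mixing distributions. We write $x\lessapprox y$ if $x\le C_\epsilon n^\epsilon y$ for every $\epsilon>0$. For real $n>0$, let $\mathcal P_n$ be the experiment of observing a Poisson process with intensity $nf_\theta$. We use the following standard facts [8, 13].

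- **(F1)** For dominated experiments on Polish spaces, $\Delta$ is the supremum of the distances between their restrictions to finite parameter sets.
- **(F2)** $\mathcal P_{m+n}$ is equivalent to $\mathcal P_m\otimes\mathcal P_n$, and likewise for $\mathcal G$. The total variation distance is at most the $L_2$ distance between the root intensities for Poisson processes, and between the means for Gaussian shifts.
- **(F3)** Let the parameter set be finite, and let an experiment $\mathcal H$ provide a possibly randomized confidence set of level $1-\delta$. If $\Delta(\mathcal E,\mathcal E')\le\delta'$ on each possible value of this set, then $\Delta(\mathcal H\otimes\mathcal E,\mathcal H\otimes\mathcal E')\le\delta+\delta'$. One keeps the first observation and uses it to select the kernel applied to the second.
- **(F4)** From a Gaussian shift with means $m_\theta$ one can generate the Gaussian shift with means $Lm_\theta$, for any linear contraction $L$.

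In both lemmas, $\nu$ is a measure on $\mathbb T^d$ of mass at most $N$, where $N\ge3$, and $\Phi:\mathbb T^d\to\mathbb R^m$ is measurable with $|\Phi|\le1$. The constants are absolute, so they do not depend on $m$. Matrix norms are operator norms.

**Lemma 1.** *Let $(x_i)$ be a Poisson process with intensity $\nu$. Put $\hat\Sigma=\sum_i\Phi(x_i)\Phi(x_i)^T$ and $\Sigma=E\hat\Sigma$. Then*

$$E\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|^2\le C\min\{\log^3N,\ \nu(\mathbb T^d)\}.$$

*Proof.* Positive semidefinite matrices satisfy $\|P^{1/2}-Q^{1/2}\|^2\le\|P-Q\|$. This gives the second bound.

Put $L=\log N$. For vectors $v_1,\dots,v_q$ of length at most $b$ and independent random signs, Rudelson's inequality [16] states that

$$E\Big\|\sum\pm v_iv_i^T\Big\|^2\le Cb^2\log(2+q)\Big\|\sum v_iv_i^T\Big\|.$$

The difference of two independent copies of our process is a Poisson process with intensity $2\nu$ carrying independent signs. So if $|\Phi|\le b$ and $e^2=E\|\hat\Sigma-\Sigma\|^2$, then $e^2\le Cb^2L(\|\Sigma\|+e)$. Hence

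$$e\le C\big(b\sqrt{L\|\Sigma\|}+b^2L\big).\tag{3}$$

Let $S=(\Sigma+I)^{1/2}$ and $H=\int_0^\infty e^{-uS}(\hat\Sigma-\Sigma)e^{-uS}du$. We have $|e^{-uS}\Phi|\le e^{-u}$ and $\|e^{-uS}\Sigma e^{-uS}\|\le\min(N,u^{-2})$. Applying (3) to $e^{-uS}\Phi$ and integrating in $u$ gives $E\|H\|^2\le CL^3$.

Since $SH+HS=\hat\Sigma-\Sigma$, we have $(S+H)^2=\hat\Sigma+I+H^2$. Therefore $\hat\Sigma^{1/2}$ is within $1+\|H\|$ of $|S+H|$. As $S\ge0$, the latter matrix is within $2\|H\|$ of $S+H$. Finally, $\|S-\Sigma^{1/2}\|\le1$. Altogether, $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le2+4\|H\|$. □

The next proof borrows two ideas. One is to embed independent variables in Brownian motion and compare the square roots of a random covariance and its mean, as Eldan, Mikulincer and Zhai [3] do for central limit theorems. The other is to remove a random design by an isometry, as in [15].

**Lemma 2.** *Let $T\subset\mathbb R^m$ be finite, and put $g_t=\langle t,\Phi\rangle$ for $t\in T$. Let $P(\nu,g)$ be the Poisson experiment with intensities $(1+g_t)\nu$, and let $G(\nu,g)$ be the Gaussian shift on $L_2(\nu)$ with means $g_t$. If $|t|\le\gamma\le1/2$ and $\int g_t^4d\nu\le\gamma^2$ for all $t\in T$, then*

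$$\Delta\big(P(\nu,g),G(\nu,g)\big)\le C\gamma\log^2N.$$

*Proof.* It suffices to prove that

$$\Delta\big(P(\nu,g),\ P(2\nu,g/2)\otimes G(\nu/2,g)\big)\le C\gamma\log^2N.\tag{4}$$

Indeed, apply (4) successively to $(2^l\nu,2^{-l}g)$ for $l=0,1,\dots$. The errors $C2^{-l}\gamma\log^2(2^lN)$ have a sum of the required order. After $l$ steps we obtain $P(2^l\nu,2^{-l}g)\otimes G((1-2^{-l})\nu,g)$, which converges to $G(\nu,g)$ by (F2).

*Step 1: embedding.* Add an independent Poisson process with intensity $\nu$. Mark its points by $-1$ and the original points by $+1$. The union $\mathbf x=(x_1,\dots,x_q)$, in random order, is an observation from $P(2\nu,g/2)$. Given $\mathbf x$, the marks $\epsilon_i$ are independent with means $\mu_i=b_i/(1+b_i)$, where $b_i=g_t(x_i)/2$.

For a path $B$ in $\mathbb R^{q+2m}$, let $\tau_i$ be the exit time of $B_i$ from $(-1,1)$. Draw $B$ from Wiener measure conditioned on $B_i(\tau_i)=\epsilon_i$ for $i\le q$. The experiment $(\mathbf x,B)$ is equivalent to $P(\nu,g)$. Given $\mathbf x$, the density of $B$ with respect to Wiener measure is $\prod_i(1+\mu_i\epsilon_i)$.

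Define $\mathbb Q_t$ by replacing this density with $\prod_i\exp(b_i\epsilon_i-b_i^2\tau_i/2)$. Under Wiener measure, $\tau_i$ is independent of $B_i(\tau_i)$ and has mean $1$. So the Kullback–Leibler divergence of the first law from the second is, per coordinate,

$$\tfrac12\mu_i^2+O(\mu_i^4)-b_i\mu_i+\tfrac12b_i^2=O(b_i^4).$$

By Pinsker's inequality, $(\mathbb Q_t)$ is within $C\gamma$ of $P(\nu,g)$.

*Step 2: a Gaussian experiment on the same space.* Under $\mathbb Q_t$, the drift of $B$ at time $s$ is $A_st$. Here $A_s$ has the rows $\frac12\mathbf 1\{\tau_i\ge s\}\Phi(x_i)^T$, followed by $2m$ zero rows.

Let $p_s(b)$ be the probability that Brownian motion with drift $b$ stays in $(-1,1)$ until time $s$. Under $\mathbb Q_t$, the points with $\tau_i\ge s$ form a Poisson process with intensity $\omega_{s,t}\nu$, where $\omega_{s,t}=(2+g_t)p_s(g_t/2)$. Put $\omega_s=2p_s(0)$ and $\Sigma[\omega]=\int\Phi\Phi^T\omega\,d\nu$.

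Among the matrices $A'$ of the same size with $4A'^TA'=\Sigma[\omega_s]$, choose $A_s'$ to minimize $\max_{t'\in T}|(A_s-A')t'|$. By compactness it can be chosen as a measurable function of $(s,A_s)$. It is predictable and does not depend on $t$.

Under Wiener measure, $\int A_s'^TdB_s$ is a continuous martingale with deterministic bracket. Since $\int_0^\infty p_s(0)ds=1$, its terminal value $V$ has law $N(0,\Sigma[1/2])$ for every $\mathbf x$. Define $\mathbb Q_t'$ by keeping the law of $\mathbf x$ and giving $B$ the conditional density

$$\exp\big(\langle t,V\rangle-\tfrac12t^T\Sigma[1/2]\,t\big).$$

The pair $(\mathbf x,V)$ is sufficient for $(\mathbb Q_t')$. Hence this experiment is equivalent to $P(2\nu,g/2)\otimes G(\nu/2,g)$. By Girsanov's theorem,

$$\mathrm{KL}(\mathbb Q_t\,\|\,\mathbb Q_t')=\frac12E_{\mathbb Q_t}\int_0^\infty|(A_s-A_s')t|^2ds.\tag{5}$$

*Step 3: the bound.* Let $L_1,L_2$ be linear maps from $\mathbb R^m$ into a Hilbert space, and let $A:\mathbb R^m\to\mathbb R^{q+2m}$ satisfy $A^TA=L_1^*L_1$. The isometry $L_1t\mapsto At$ extends to the sum of the ranges of $L_1$ and $L_2$, whose dimension is at most $2m$. So there is an $A'$ with $A'^TA'=L_2^*L_2$ and $|(A-A')t|=\|(L_1-L_2)t\|$ for all $t$.

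Put $\hat\Sigma_s=4A_s^TA_s$. Apply this remark first to the square roots of $\hat\Sigma_s$ and $\Sigma[\omega_{s,t}]$. Then apply it to the maps $t'\mapsto g_{t'}\sqrt{\omega_{s,t}}$ and $t'\mapsto g_{t'}\sqrt{\omega_s}$ into $L_2(\nu)$. By the minimality of $A_s'$,

$$2|(A_s-A_s')t|\le\gamma\big\|\hat\Sigma_s^{1/2}-\Sigma[\omega_{s,t}]^{1/2}\big\|+\max_{t'\in T}\big\|g_{t'}(\sqrt{\omega_{s,t}}-\sqrt{\omega_s})\big\|_{L_2(\nu)}.$$

We have $p_s(b)=\cosh b\cdot E[e^{-b^2\tau/2};\tau\ge s]$, where the driftless exit time satisfies $P(\tau\ge s)\le Ce^{-\pi^2s/8}$. It follows that $\omega_{s,t}\le Ce^{-s}$ and $(\sqrt{\omega_{s,t}}-\sqrt{\omega_s})^2\le Cg_t^2e^{-s}$.

By the Cauchy–Schwarz inequality, the square of the second term above is at most $C\gamma^2e^{-s}$. By Lemma 1, the mean square of the first is at most $C\gamma^2\min(\log^3N,Ne^{-s})$. Thus (5) is at most $C\gamma^2\log^4N$, and Pinsker's inequality gives (4). □

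## 2. CONVOLUTION MODEL WITH A UNIFORMLY ROUGH KERNEL

Until its last paragraph this section uses only (K) and the hypotheses stated in the lemmas. It will therefore also serve in Section 4.

Fix a periodized Daubechies wavelet basis $\{1\}\cup\{\psi_\lambda\}$ with sufficiently many derivatives and vanishing moments [12]. Each index $\lambda$ is attached to a dyadic cube of level $|\lambda|=j\ge0$, that is, of side $2^{-j}$. Write $\lambda\prec Q$ if this cube is contained in the dyadic cube $Q$. All $\psi_\lambda$ with $\lambda\prec Q$ are supported in a fixed concentric dilate $Q^+$ of $Q$.

For a signed measure $\sigma$ of total mass zero and $\sigma_\lambda=\int\psi_\lambda d\sigma$, we have

$$\|\sigma\|_{H^{-\beta}}^2\asymp\sum_\lambda2^{-2\beta|\lambda|}\sigma_\lambda^2,\qquad\sum_{\lambda\prec Q,\,|\lambda|=j}|\sigma_\lambda|\le C2^{jd/2}|\sigma|(Q^+).\tag{6}$$

Let $Q^*$ be the double of $Q^+$. For $Q$ of level $j$, choose a function $b_Q$ with $\mathbf 1_{Q^+}\le b_Q\le\mathbf 1_{Q^*}$ and $\|b_Q\|_{H^\beta}\le C2^{ja/2}$. Finally, put

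$$u_j=n^{-1/2}2^{ja/2},\qquad J=\lceil(2/a)\log_2n\rceil.$$

The number $u_j$ is the accuracy with which masses can be estimated at level $j$.

**Lemma 3.** *For large $n$ and every finite subset of $\Theta$, the experiment $\mathcal P_n$ provides a randomized confidence set of level $1-1/n$ with the following property. The difference $\sigma$ of any two of its elements satisfies*

$$n\|k*\sigma\|_4^4\le Cn^{-c},\tag{7}$$

*and, for all $\lambda$ and $Q$ of level $j\le J$,*

$$|\sigma_\lambda|\lessapprox2^{jd/2}u_j,\qquad\Big|\int b_Q\,d\sigma\Big|\lessapprox u_j.\tag{8}$$

*Proof.* We first bound the entropy of $\{f_\theta\}$ in the supremum norm by stratified sampling, as in [11]. Divide the torus into $m$ equal cubes. In each cube $Q$ draw $\lceil m\theta(Q)\rceil$ points from $\theta$ conditioned on $Q$, and share the mass $\theta(Q)$ equally among them.

The resulting mixture has mean $f_\theta$. At each $x$ it is a sum of at most $2m$ independent terms, each with range at most $Cm^{-1-\alpha/d}$. Hoeffding's inequality on a grid of polynomial size shows that some realization is uniformly within $Cm^{-1/2-\alpha/d}\sqrt{\log m}$ of $f_\theta$. Rounding the points and weights leaves $e^{Cm\log m}$ possibilities. So, for some $p<2$, there are $\delta$-nets in the supremum norm of size at most $\exp(C\delta^{-p})$.

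Next we use the median of means. Let $h\in L_2$ and $z\ge1$. Split the Poisson process at random into $\lceil8z\rceil$ independent parts, and estimate $\langle h,f_\theta\rangle$ without bias from each. By the Chebyshev and Hoeffding inequalities, the median of the estimates is within $C\|h\|_2\sqrt{z/n}$ of $\langle h,f_\theta\rangle$ with probability at least $1-e^{-z}$. We form these confidence intervals for two families of functions.

(a) Let $b$ be one of the $\psi_\lambda$ or $b_Q$ of level at most $J$. By (1) and the Riesz representation theorem, there is an $h$ with $\|h\|_2\le C\|b\|_{H^\beta}$ such that $\int b\,d\sigma=\langle h,k*\sigma\rangle$ for all $\sigma$ on $\mathcal Y$. Use this $h$ with $z=C\log n$.

(b) For each dyadic $\delta\in[1/n,\|k\|_\infty]$ and all $f_1,f_2$ in the $\delta$-net, use $h=\operatorname{sign}(f_1-f_2)\mathbf 1\{|f_1-f_2|>4\delta\}$ with $z=C\delta^{-p}\log n$.

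For large $C$ the error probabilities add up to at most $1/n$. Let the confidence set consist of the parameters that are compatible with all the intervals. Family (a) gives (8).

Now let $g=f_\theta-f_{\theta'}$ for two elements of the set, and let $f_1,f_2$ be net points within $\delta$ of $f_\theta,f_{\theta'}$. The set $F=\{|f_1-f_2|>4\delta\}$ contains $\{|g|>6\delta\}$, and $hg\ge2\delta$ on $F$. Hence $2\delta|F|\le C(|F|\delta^{-p}n^{-1}\log n)^{1/2}$. It follows that

$$|\{|g|>v\}|\le Cv^{-2-p}n^{-1}\log n\qquad\text{for all }v>0.$$

By Hölder continuity, $|\{|g|>\|g\|_\infty/2\}|\ge c\|g\|_\infty^{d/\alpha}$, so $\|g\|_\infty\le Cn^{-c}$. Integration in $v$ gives $n\|g\|_4^4\le C\|g\|_\infty^{2-p}\log n$, which proves (7). □

A non-empty finite set $U\subset\Theta$ whose differences satisfy (7) and (8) will be called a *cluster*. In each cluster we fix an element $\theta_0$.

A family of functions $(g_\theta)_{\theta\in U}$ is called *$\delta$-small* if

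$$g_\theta=\langle t_\theta,\Phi\rangle+\tilde g_\theta,\qquad|\Phi|\le1,\quad|t_\theta|\le\delta,\quad\sqrt n\,\|\tilde g_\theta\|_2\le\delta,$$

where $\Phi$ takes values in some $\mathbb R^m$ and does not depend on $\theta$. By concatenating the maps $\Phi$, a sum of $l$ families that are $\delta$-small is $l\delta$-small.

**Lemma 4.** *Suppose that, for all large $n$ and every cluster, the family $(f_\theta-f_{\theta_0})$ is $Cn^{-c}$-small. Then $\Delta(\mathcal E_n,\mathcal G_n)=O(n^{-c'})$ for some $c'>0$.*

*Proof.* By (F1) we may assume that the parameter set is finite. On a cluster, put $\nu=nf_{\theta_0}dx$ and $g_\theta=f_\theta/f_{\theta_0}-1$. This family is bounded and $Cn^{-c}$-small. The intensity in $\mathcal P_n$ is $(1+g_\theta)\nu$. The experiment $\mathcal G_n$ is equivalent to the Gaussian shift on $L_2(\nu)$ with mean $2\sqrt{1+g_\theta}-2$, which differs from $g_\theta$ by at most $g_\theta^2$.

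By (7) and (F2), at a cost of $Cn^{-c}$ we may use the intensity $(1+\langle t_\theta,\Phi\rangle)\nu$ and the mean $\langle t_\theta,\Phi\rangle$. Since $\tilde g_\theta$ is bounded, (7) also gives $\int\langle t_\theta,\Phi\rangle^4d\nu\le Cn^{-c}$. Lemma 2 now shows that $\Delta(\mathcal P_n,\mathcal G_n)\le Cn^{-c}$ on every cluster. By Lemma 3 and (F3),

$$\Delta(\mathcal P_{2n},\mathcal P_n\otimes\mathcal G_n)\le Cn^{-c}.$$

Iterating, we get $\Delta(\mathcal P_n,\mathcal P_m\otimes\mathcal G_{n-m})\le Cm^{-c}$ for $m=2^{-l}n$.

A histogram estimator in $\mathcal G_{n-m}$ gives a confidence set of level $1-Cn^{-c_1}$ on which $\sqrt{f_\theta}$ has $L_2$-diameter at most $Cn^{-c_1}$, for some $c_1\in(0,1)$. Take $m\asymp n^{c_1}$. On such a set, both $\mathcal P_m$ and $\mathcal G_m$ are within $Cn^{-c_1/2}$ of the uninformative experiment. By (F3), $\Delta(\mathcal P_n,\mathcal G_n)\le Cn^{-c}$.

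It remains to remove the Poissonization, which we do by Le Cam's argument (see [13]). Now let $m=n^{1/2+\eta}$. Up to errors $O(n^{-2\eta})$, both $\mathcal E_n$ and $\mathcal P_n$ can be generated from $\mathcal P_{n+m}$, and both can generate $\mathcal P_{n-m}$. On a cluster for $\mathcal P_{n-m}$, (7) gives $m\|f_\theta-f_{\theta_0}\|_2^2\le Cn^{\eta-c/2}$. For small $\eta$, (F2) and (F3) therefore show that $\Delta(\mathcal P_{n+m},\mathcal P_{n-m})\le Cn^{-c'}$. □

To check the hypothesis of Lemma 4, we split the wavelet expansion according to the local mass of $\theta_0$. Call a cube $Q$ of level $i$ *heavy* if $\theta_0(Q^*)>u_i$. Let $\mathcal Q_0=\{\mathbb T^d\}$, and let $\mathcal Q_i$ consist of the children of the heavy cubes of level $i-1$. The cubes $Q^*$ of a given level have bounded overlap, so

$$\#\mathcal Q_i\le C/u_i.\tag{9}$$

For $i\le j\le J$, let $\Lambda_{ij}$ be the set of those $\lambda$ of level $j$ for which $i$ is the largest index such that $\lambda\prec Q$ for some $Q\in\mathcal Q_i$. For $\theta$ in the cluster and $\sigma=\theta-\theta_0$, define the *blocks*

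$$g_{ij}=\sum_{\lambda\in\Lambda_{ij}}\sigma_\lambda e_\lambda,\qquad e_\lambda=k*\psi_\lambda.$$

There are $O(\log^2n)$ blocks. By (1) and (6), their sum differs from $f_\theta-f_{\theta_0}$ by at most $C2^{-Ja/2}\le C/n$ in $L_2$. It is thus enough to show that each block is $Cn^{-c}$-small.

The key estimate is that, for every $Q\in\mathcal Q_i$,

$$\sum_{\lambda\in\Lambda_{ij},\,\lambda\prec Q}|\sigma_\lambda|\lessapprox2^{jd/2}u_i.\tag{10}$$

For $j=i$ this is (8). If $j>i$ and the sum is not empty, then $Q$ is not heavy. Since $\theta$ is a positive measure, (8) gives

$$\theta(Q^+)\le\int b_Q\,d\theta\le\theta_0(Q^*)+\Big|\int b_Q\,d\sigma\Big|\lessapprox u_i,$$

and (10) follows from (6). Together, (9) and (10) yield

$$\sum_{\lambda\in\Lambda_{ij}}\sigma_\lambda^2\lessapprox2^{jd}u_i.\tag{11}$$

**Lemma 5.** *Suppose that, for some $D\ge0$, all $i\le j\le J$ and all cubes $Q$ of level $i$,*

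$$\sup_x\sum_{\lambda\prec Q,\,|\lambda|=j}e_\lambda(x)^2\lessapprox2^{-ja-iD}.\tag{12}$$

*Let $0<\eta\le1/4$. Then the block $g_{ij}$ is $Cn^{-\eta/3}$-small, unless*

$$2^j\ge n^{1/(4d)},\qquad ai\ge(2a-d-8d\eta)j,\qquad Di\le(d-a+4d\eta)j.\tag{13}$$

*Proof.* By (1), (6) and (11), $n\|g_{ij}\|_2^2\lessapprox n2^{-ja}u_i$.

On the other hand, apply (12) both to the whole torus and to the cubes of $\mathcal Q_i$. With (9), this gives

$$\sup_x\sum_{\lambda\in\Lambda_{ij}}e_\lambda(x)^2\lessapprox2^{-ja}\min(1,2^{-iD}/u_i).$$

After normalizing the vector $(e_\lambda)_{\lambda\in\Lambda_{ij}}$, we obtain from (11) a representation $g_{ij}=\langle t_\theta,\Phi\rangle$ with $|\Phi|\le1$ and $|t_\theta|^2\lessapprox2^{j(d-a)}\min(u_i,2^{-iD})$.

The block is therefore $Cn^{-\eta/3}$-small unless all three numbers

$$n2^{-ja}u_i,\qquad2^{j(d-a)}u_i,\qquad2^{j(d-a)-iD}$$

exceed $n^{-\eta}$. Suppose that they do. The second is at most $2^{jd}n^{-1/2}$, so $\log_2n\le4dj$. The product of the first two is $2^{ai-(2a-d)j}$, which gives the second inequality in (13). The third number gives the last inequality. □

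*Proof of Theorem 1.* The smoothness of $k$ and the vanishing moments give $\|e_\lambda\|_\infty\le C_s2^{-|\lambda|(s+d/2)}$ for every $s<a/2$. So (12) holds with $D=d$. The inequalities (13) would then imply

$$d(2a-d-8d\eta)\le a(d-a+4d\eta).$$

By (2), this is false for small $\eta$. Hence all blocks are $Cn^{-\eta/3}$-small, and Lemma 4 applies. □

## 3. CONVOLUTION MODEL WITH A KERNEL OF SUBCRITICAL ORDER

We now assume (K) and $a^2+ad<d^2$. As in [2], the obstruction lies at a resolution too fine for $n$ points. We show that the sample can be stored in $O(n\log n)$ bits, whereas the Gaussian experiment cannot.

*Proof of Theorem 2.*

*Step 1: the prior.* Choose the level $i$ so that $2^{i(2d+a)}\asymp n$. Let $\theta_0$ be the uniform distribution on a fixed cube in $\mathcal Y$. Inside this cube choose dyadic cubes $Q_1,\dots,Q_A$ of level $i$, with $A\asymp2^{id}$. We require them to be separated from each other and from the boundary by a large constant multiple of $2^{-i}$. Then each wavelet of level at least $i$ meets at most one of them.

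Let $K_i(y,x)=1+\sum_{|\lambda|<i}\psi_\lambda(y)\psi_\lambda(x)$. This projection kernel is bounded by $C2^{id}$, vanishes for $|x-y|>C2^{-i}$, and has integral $1$ in $x$. Let $\mathbf y=(y_1,\dots,y_A)$ have independent coordinates, with $y_l$ uniform on $Q_l$, and put

$$\theta=\theta_0+\sigma,\qquad\sigma=c_*2^{-id}\sum_{l=1}^A\big(\delta_{y_l}-K_i(y_l,x)\,dx\big).$$

For a small constant $c_*$ we have $\theta\in\Theta$. The coefficient $\sigma_\lambda$ vanishes for $|\lambda|<i$, and equals $c_*2^{-id}\sum_l\psi_\lambda(y_l)$ otherwise. By (1) and (6), $n\|k*\sigma\|_2^2\le CA$.

*Step 2: sequence models.* Let $\bar f=Ef_\theta$ and $g=f_\theta-\bar f$. By Hölder continuity, $g(x)$ is a sum of $A$ independent centred terms bounded by $CA^{-1}2^{-i\alpha}$. Hence $Eg(x)^4\le CA^{-1}2^{-2i\alpha}Eg(x)^2$, and

$$nE\|g\|_4^4\le C2^{-2i\alpha}\to0.$$

We may thus linearize the square root in $\mathcal G_n$ around $\bar f$. This changes the joint law of $\mathbf y$ and the observation by $o(1)$ in total variation. Up to a known shift, the linearized experiment $\mathcal L$ has mean $\sqrt n\,(k*\sigma)/\sqrt{\bar f}$.

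Put $\chi_\lambda=2^{-id/2}\psi_\lambda$. For $\gamma>0$, let $\mathcal S(\gamma)$ be the experiment

$$S_\lambda=\gamma\,2^{-\beta(|\lambda|-i)}\sum_l\chi_\lambda(y_l)+W_\lambda,\qquad|\lambda|\ge i,$$

with independent standard normal $W_\lambda$. By (1), (6) and (F4), there are constants $\gamma_0,\gamma_1>0$ such that $\mathcal S(\gamma_1)$ generates $\mathcal L$, and $\mathcal L$ generates $\mathcal S(\gamma_0)$.

Fix a small $\eta\in(0,1)$, and choose $j>i$ so that $R=2^{j-i}$ satisfies $AR^{-a}\asymp n^\eta$. Let $\Lambda$ index the wavelets of level $j$ that are supported in one of the $Q_l$. Put $N=\#\Lambda\asymp AR^d$ and $\tau=\gamma_0R^{-\beta}$. Our assumption says that $d(d+a)>a(2d+a)$. So, for small $\eta$ and large $n$,

$$N\ge n^{1+\eta},\qquad N\tau^2\asymp n^\eta.\tag{14}$$

The coordinates of $\mathcal S(\gamma_0)$ indexed by $\Lambda$ form the vector

$$T=\tau\chi+W\in\mathbb R^N,\qquad\chi=\Big(\sum_l\chi_\lambda(y_l)\Big)_{\lambda\in\Lambda}.$$

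*Step 3: compression.* Round a sample from $\mathcal E_n$ to a grid of mesh about $n^{-2/\alpha}$. The result takes at most $e^b$ values, where $b\asymp n\log n$. Spreading the rounded points uniformly over their cells restores the law of the sample up to $O(1/n)$.

Start with an observation $S$ from $\mathcal S(\gamma_1)$. Pass successively to $\mathcal G_n$, to $\mathcal E_n$, to the rounded sample $V$, back to $\mathcal E_n$, to $\mathcal G_n$, and to $\mathcal S(\gamma_0)$. This gives a Markov chain $\mathbf y\to S\to V\to T'$ such that

$$\|\mathrm{Law}(\mathbf y,T')-\mathrm{Law}(\mathbf y,T)\|_{TV}\le2\Delta(\mathcal E_n,\mathcal G_n)+o(1).\tag{15}$$

We shall show that the left side tends to $1$.

*Step 4: the posterior is smooth.* Given $S$, the $y_l$ are independent. With respect to the uniform law on $Q_l$, the density $p_l$ of $y_l$ is proportional to

$$\exp\sum_\lambda\big(S_\lambda v_\lambda(y)-\tfrac12v_\lambda(y)^2\big),\qquad v_\lambda=\gamma_12^{-\beta(|\lambda|-i)}\chi_\lambda.$$

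With probability tending to one, $|S_\lambda|\le C\sqrt{|\lambda|}$ for all $|\lambda|\ge i$. We work on this event and rescale $Q_l$ to the unit cube.

For $|\lambda|=i+m$, the derivatives of $v_\lambda$ of order $q$ are then $O(2^{m(q-a/2)})$. The supports at each level have bounded overlap. So the exponent has $C^s$-norm $O(\sqrt{\log n})$ for each $s<a/2$, and hence $\|p_l\|_{C^s}\lessapprox1$.

By the vanishing moments, every coordinate of $E[\chi\mid S]$ is at most $C\max_l\|p_l\|_{C^s}R^{-s-d/2}$ in absolute value. Since $s<a/2$ is arbitrary,

$$\max_l\|p_l\|_\infty\lessapprox1,\qquad|E[\chi\mid S]|\lessapprox\sqrt N\,\tau.\tag{16}$$

*Step 5: a test.* Let $\mu$ and $\mu'$ be the laws of $T$ and $T'$. The Hahn decomposition of $n\mu-\mu'$ gives a set $\Omega$ on which $\mu'\le n\mu$, with $\mu(\Omega)\ge1-1/n$. Consider

$$F=\{(\mathbf y,t):\ t\in\Omega,\ \ |t|^2\le2N,\ \ \langle\chi,t\rangle\ge N\tau/2\}.$$

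The variable $|\chi|^2$ has mean $N$ and is a sum of $A$ independent terms bounded by $CN/A$. Thus $|\chi|^2\le CN$, and $|\chi|^2/N\to1$ in probability. By (14), $\langle\chi,W\rangle=O_P(\sqrt N)=o_P(N\tau)$. Hence $P((\mathbf y,T)\in F)\to1$.

We turn to $T'$. Let $K_v$ be its law given $V=v$. The values $v$ with $P(V=v)<e^{-2b}$ have total probability at most $e^{-b}$. The sum of $K_v$ over the remaining values is at most $e^{2b}\mu'$. So, outside an event of probability at most $e^{-b}$ and on $\{T'\in\Omega\}$, the law of $(S,T')$ is bounded by $ne^{2b}\,\mathrm{Law}(S)\otimes\mu$.

For large $n$ we have $\tau|\chi|\le\sqrt b$, so $\mu\{t:\langle e,t\rangle>4\sqrt b\}\le e^{-9b/2}$ for each unit vector $e$. Take $e$ in the direction of $E[\chi\mid S]$. Then (14) and (16) show that, on $\{T'\in\Omega\}$ and outside an event of probability $o(1)$,

$$\langle E[\chi\mid S],T'\rangle\le4\sqrt b\,|E[\chi\mid S]|\lessapprox N\tau\,n^{-\eta/2}.$$

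By the Markov property, the left side is the conditional mean of $\langle\chi,T'\rangle$ given $(S,T')$. The $y_l$ are conditionally independent, and the $\chi_\lambda$ supported in $Q_l$ are orthonormal for the uniform law on $Q_l$. So, on $\{|T'|^2\le2N\}$, the conditional variance is at most

$$\max_l\|p_l\|_\infty|T'|^2\lessapprox N\asymp(N\tau)^2n^{-\eta}.$$

Chebyshev's inequality gives $P((\mathbf y,T')\in F)\to0$. The left side of (15) therefore tends to $1$. □

## 4. CONVOLUTION MODEL WITH A RADIAL KERNEL

Let $k$ and $\mathcal Y$ be as in Theorem 3. The singularities of $k$ now lie on a sphere, so many atoms of $\theta$ can contribute singularities at the same point. For this reason Lemma 5 alone does not reach $\beta_*$. We shall show that the set where this happens carries a negligible amount of information.

**Lemma 6.** *The kernel of Theorem 3 satisfies (K) with $a=2\kappa+1$, and it satisfies (12) with $D=d-1$.*

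*Proof.* The kernel is positive and Lipschitz. On $\mathbb R^d$, the transform $\hat k_0(\xi)$ is a constant multiple of $|\xi|^{-d/2-\kappa}J_{d/2+\kappa}(2\pi\rho|\xi|)$. The asymptotics of Bessel functions give the first part of (1) with $\beta=\kappa+(d+1)/2$. They also show that, for small $c$, the set $F=\{\xi:|\hat k_0(\xi)|\ge c(1+|\xi|)^{-\beta}\}$ occupies a fixed positive fraction of every cube of a suitable fixed size.

For such a set, the Logvinenko–Sereda theorem (see [7]) states that $\int_F|\hat g|^2\ge c\int|\hat g|^2$ for all $g\in L_2(\mathbb R^d)$ supported in a fixed ball. Choose a compactly supported $h$ with $\hat h\asymp(1+|\xi|)^{-\beta}$. For example, multiply the Bessel potential by a non-zero test function with non-negative Fourier transform. Taking $g=h*\sigma$, we get $\|k_0*\sigma\|_2\ge c\|\sigma\|_{H^{-\beta}}$ on $\mathbb R^d$.

The support condition makes the Euclidean and periodic norms equivalent. Moreover, $\|k*\sigma\|_2\ge(1-\varepsilon)\|k_0*\sigma\|_2$ by Parseval's identity. This proves (1).

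The kernel is a polynomial on each side of its singular sphere. Let $y_\lambda$ be the centre of the cube of $\lambda$, and let $j=|\lambda|$. The vanishing moments give

$$|e_\lambda(x)|\le C2^{-j(\kappa+d/2)}\,\mathbf 1\big\{\big||x-y_\lambda|-\rho\big|\le C2^{-j}\big\}.\tag{17}$$

For fixed $x$, at most $C2^{(j-i)(d-1)}$ terms in (12) are non-zero. This proves (12). □

*Proof of Theorem 3.* By (2), $\beta>\beta_*$ is equivalent to $d<\varphi a$. Equality cannot occur, since $\varphi$ is irrational. If $d>\varphi a$, Theorem 2 applies.

Let $d<\varphi a$, and let $\eta$ be small. By Lemmas 4–6, it remains to show that the blocks satisfying (13) are $Cn^{-c}$-small. If $a>d$, there are no such blocks. We may therefore assume that $3\le a\le d$.

Fix such a block, and write $r=2^{-i}$, $M=2^j$, $u=u_i$ and $z=i/j$. By (2), $2-d/a>1-a/d$. Also $d<\varphi a<2a-1$, so $(d-a)/(d-1)<1/2$. Thus (13) gives

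$$M\ge n^{1/(4d)},\qquad1-\frac ad+c_0\le z\le\frac12-c_0,\tag{18}$$

where $c_0>0$ depends only on $d$ and $\kappa$. In particular, $r\to0$ and $Mr^2\ge n^{c_0/(2d)}$.

Discard the cubes $Q\in\mathcal Q_i$ with $Q^+\cap\mathcal Y=\emptyset$, since they contribute nothing. All sets below then lie in $(0,1)^d$, and we may work in $\mathbb R^d$.

*Step 1: points of low multiplicity.* For $Q\in\mathcal Q_i$ with centre $y_Q$, let $g_Q$ be the part of $g_{ij}$ with $\lambda\prec Q$. By (17), it is supported in a shell $\Gamma_Q=\{x:||x-y_Q|-\rho|\le C_1r\}$. Define $m_0$ and $F$ by

$$um_0M^{d-a}r^{d-1}=n^{-\eta},\qquad F=\Big\{x:\sum_{Q\in\mathcal Q_i}\mathbf 1_{\Gamma_Q}(x)>m_0\Big\}.$$

The set $F$ is the same for all $\theta$ in the cluster. Outside $F$, (12) gives $\sum_{\lambda\in\Lambda_{ij}}e_\lambda^2\lessapprox m_0M^{-a}r^{d-1}$. By (11), the family $g_{ij}\mathbf 1_{F^c}$ is $Cn^{-\eta/3}$-small. It remains to prove that

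$$n\int_Fg_{ij}^2\le Cn^{-c}.\tag{19}$$

Let $\omega\ge\mathbf 1_F$ be a smooth function with values in $[0,1]$, supported in the $r$-neighbourhood of $F$, whose derivatives of order $L$ are $O(r^{-L})$.

*Step 2: almost orthogonality.* Consider

$$H(y,y')=\int k_0(x-y)k_0(x-y')\omega(x)\,dx,\qquad r\le|y-y'|\le\rho.$$

We claim that its derivatives of order $L$ in $y$ are $O(r^{-2L})$.

Put $\delta=|y-y'|/2$, and write $x=(y+y')/2+O(s,v)$ with $(s,v)\in\mathbb R\times\mathbb R^{d-1}$. Here $O$ is an orthogonal matrix whose first column is $(y'-y)/(2\delta)$. Locally it can be chosen with derivatives of order $L$ in $y$ bounded by $C\delta^{-L}$. The domain of integration is $(|s|+\delta)^2+|v|^2\le\rho^2$. On its two halves substitute

$$s=\pm(\rho-\delta)t,\qquad v=\sqrt{(\rho-\delta)(\rho+\delta+|s|)}\;\zeta.$$

Each half becomes the fixed domain $0\le t\le1$, $|\zeta|^2\le1-t$. The substitution, its Jacobian and the two polynomial factors are smooth in $\delta\in[0,\rho/2]$. Each derivative in $y$ therefore costs a factor of at most $C/(r\delta)$, which proves the claim.

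Split $\mathcal Q_i$ into boundedly many groups, such that the cubes $Q^+$ of each group lie in a set of diameter $\rho$. Let $Q,Q'$ belong to one group, with $Q^+$ and $Q'^+$ at distance at least $r$. For $\lambda\prec Q$ and $\lambda'\prec Q'$ of level $j$, the claim and the vanishing moments give

$$\Big|\int e_\lambda e_{\lambda'}\omega\Big|\le\Big|\iint\psi_\lambda(y)\psi_{\lambda'}(y')H(y,y')\,dy\,dy'\Big|\le CM^{-d}(Mr^2)^{-L}.$$

We take $L\ge4d/c_0$, and the basis is chosen at the outset with this many vanishing moments. By (6), $\sum_{|\lambda|=j}|\sigma_\lambda|\le CM^{d/2}$, so these pairs contribute $O(n^{-2})$ in total. Within its group, each cube belongs to only boundedly many other pairs. Applying the Cauchy–Schwarz inequality to those pairs, and to the sum over the groups, we obtain

$$\int g_{ij}^2\,\omega\le C\sum_Q\int g_Q^2\,\omega+Cn^{-2}.\tag{20}$$

*Step 3: points of high multiplicity.* Let $\Gamma_Q'$ be the shell with $C_1+2$ in place of $C_1$. Put $m=\sum_Q\mathbf 1_{\Gamma_Q'}$ and $F'=\{m>m_0\}$. Then $F'$ contains the $2r$-neighbourhood of $F$.

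Let $\lambda\prec Q$ be of level $j$. A ray from $y_\lambda$ meets the support of $e_\lambda^2\omega$ in a set of length at most $C/M$. If it meets this support at all, it contains a segment of length $r$ in $F'\cap\Gamma_Q'$. By (17) and polar coordinates,

$$\int e_\lambda^2\,\omega\le CM^{-a-d}r^{-1}|F'\cap\Gamma_Q'|.$$

From (10) and the triangle inequality in $L_2(\omega)$, we conclude that

$$\sum_Q\int g_Q^2\,\omega\lessapprox u^2M^{-a}r^{-1}\int_{F'}m\le u^2M^{-a}r^{-1}m_0^{-d}\int m^{d+1}.\tag{21}$$

Let $\mu_\rho$ be surface measure on the sphere of radius $\rho$. The spherical averaging inequality of Littman [9] states that $\|h*\mu_\rho\|_{d+1}\le C\|h\|_{(d+1)/d}$. We have $m\le Cr^{1-d}\,h*\mu_\rho$, where $h$ is the sum of the indicators of the balls $B(y_Q,2(C_1+2)r)$. These balls have bounded overlap and, by (9), total volume at most $Cr^d/u$. Hence $\int m^{d+1}\le Cru^{-d}$.

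Insert this into (20) and (21), and use $nu^2=r^{-a}$ and the definition of $m_0$. We get

$$n\int_Fg_{ij}^2\lessapprox(Mr)^{-a}\big(n^\eta M^{d-a}r^{d-1}\big)^d+n^{-1}=n^{d\eta}M^{E(z)}+n^{-1},$$

where $E(z)=-a(1-z)+d(d-a)-d(d-1)z$. This function is decreasing, because $a\le d<d(d-1)$. By (18) and (2),

$$E(z)\le E\Big(1-\frac ad\Big)=\frac{d^2-ad-a^2}{d}<0.$$

Since $M\ge n^{1/(4d)}$, inequality (19) holds when $\eta$ is small. All blocks are thus $Cn^{-c}$-small, and Lemma 4 completes the proof. □

## REFERENCES

[1] Brown L. D., Carter A. V., Low M. G., Zhang C.-H., *Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift*, Ann. Statist. **32** (2004), 2074–2097.

[2] Brown L. D., Zhang C.-H., *Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2*, Ann. Statist. **26** (1998), 279–287.

[3] Eldan R., Mikulincer D., Zhai A., *The CLT in high dimensions: quantitative bounds via martingale embedding*, Ann. Probab. **48** (2020), 2494–2524.

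[4] Fan J., *On the optimal rates of convergence for nonparametric deconvolution problems*, Ann. Statist. **19** (1991), 1257–1272.

[5] Geer S. van de, *Rates of convergence for the maximum likelihood estimator in mixture models*, J. Nonparametr. Statist. **6** (1996), 293–310.

[6] Kahane J.-P., *Some Random Series of Functions*, 2nd ed., Cambridge: Cambridge University Press, 1985.

[7] Kovrijkine O., *Some results related to the Logvinenko–Sereda theorem*, Proc. Amer. Math. Soc. **129** (2001), 3037–3047.

[8] Le Cam L., *Asymptotic Methods in Statistical Decision Theory*, New York: Springer, 1986.

[9] Littman W., *$L^p$–$L^q$ estimates for singular integral operators arising from hyperbolic equations*, Proc. Sympos. Pure Math. **23** (1973), 479–481.

[10] Majerski P., *Rates of convergence for the maximum likelihood estimator in the convolution model*, Opuscula Math. **26** (2006), no. 1.

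[11] Makovoz Y., *Random approximants and neural networks*, J. Approx. Theory **85** (1996), 98–109.

[12] Meyer Y., *Wavelets and Operators*, Cambridge: Cambridge University Press, 1992.

[13] Nussbaum M., *Asymptotic equivalence of density estimation and Gaussian white noise*, Ann. Statist. **24** (1996), 2399–2430.

[14] Ray K., Schmidt-Hieber J., *The Le Cam distance between density estimation, Poisson processes and Gaussian white noise*, Math. Stat. Learn. **1** (2018), 101–170.

[15] Reiß M., *Asymptotic equivalence for nonparametric regression with multivariate and random design*, Ann. Statist. **36** (2008), 1957–1982.

[16] Rudelson M., *Random vectors in the isotropic position*, J. Funct. Anal. **164** (1999), 60–72.
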